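\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\hT}{\widehat{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ol}{\overline}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\begin{frontmatter}
\title{Limits of inheritance for approximate solutions of the conjugate discrete-time algebraic Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under the assumptions of Chiang and Fan, a conjugate discrete-time Riccati equation has the same maximal solution as the standard Riccati equation obtained by applying its operator twice. We determine how far this extends to approximate solutions. Let a matrix near the maximal solution be an almost stabilizing solution of an $\eps$-perturbation of the transformed equation. Its residual in the original equation has worst-case order exactly $\eps^{1/\nu}$, where $\nu=\max\{1,k_1-\frac12,2k_2\}$ and $k_1\ge k_2$ are the sizes of the two largest unimodular Jordan blocks of the closed-loop matrix. We also construct a critical equation of each order $n\ge3$ near which no smooth correction of the computed solution can guarantee a residual of smaller order than $\eps^{(n+4)/(2n-1)}$, even for positive definite weights.
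\end{abstract}

\begin{keyword}
conjugate discrete-time algebraic Riccati equation\sep inheritance property\sep maximal solution\sep backward error\sep critical case
\MSC 15A24\sep 39B42\sep 65F45\sep 93B35
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec1}

This paper studies the accuracy that can be guaranteed when the conjugate discrete-time algebraic Riccati equation (CDARE)
\begin{equation}\label{cdare}
X=\R(X):=A^H\ol X(I+G\ol X)^{-1}A+H,\qquad G:=BR^{-1}B^H,
\end{equation}
is solved by way of a standard Riccati equation. Here $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, $R\in\mathbb H_m$ is nonsingular, and $H,X\in\Hn$, the set of $n\times n$ Hermitian matrices. The bar denotes entrywise conjugation.

We use $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. The relation $f\asymp g$ means that $f/g$ lies between two positive constants. Put
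\[
R_X:=R+B^H\ol XB,\qquad T_X:=(I+G\ol X)^{-1}A,\qquad \hT_X:=\ol{T_X}T_X .
\]
Among the $X\in\Hn$ with $\det R_X\ne0$, let $\mathbb T$, $\mathbb P$ and $\R_\le$ be the sets defined by $\rho(\hT_X)<1$, by $R_X>0$ and by $X\le\R(X)$, respectively.

Equation \eqref{cdare} governs linear quadratic regulation of the antilinear system $x_{k+1}=A\ol{x_k}+B\ol{u_k}$ \cite{WZ}. Lin and Chiang \cite{LC} removed the conjugation by applying $\R$ twice. If $\det R_H\neq0$, the outcome is the discrete-time algebraic Riccati equation (DARE)
\begin{equation}\label{dare}
X=\widehat\R(X):=\R(\R(X))=\widehat A^HX(I+\widehat GX)^{-1}\widehat A+\widehat H,
\end{equation}
where
\begin{equation}\label{coeff}
\widehat A=\ol A\,T_H,\qquad \widehat G=\ol G+\ol A(I+G\ol H)^{-1}G\ol A^H,\qquad \widehat H=\R(H).
\end{equation}
Building on \cite{FC}, Chiang and Fan \cite{CF} proved that \eqref{cdare} and \eqref{dare} have the same maximal solution $X_M$ if
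\begin{equation}\label{ma}
\det R_H\ne0,\qquad \mathbb T\ne\emptyset,\qquad \R_\le\cap\mathbb P\ne\emptyset ,
\end{equation}
and proposed to compute $X_M$ from \eqref{dare}. Other extremal solutions are treated in \cite{C}. We assume \eqref{ma} throughout.

These results concern exact solutions. A backward stable solver for \eqref{dare} returns the solution $Y$ of a nearby DARE, which need not come from any CDARE. Does $Y$ nevertheless solve a nearby CDARE? If not, can it be repaired? For $Y$ near $X_M$, the smallest change of $(A,G,H)$ that makes $Y$ a solution has the order of $\|Y-\R(Y)\|$, so both questions are about this residual.

We answer the first question completely for $Y$ near $X_M$. Let $k_1\ge k_2\ge\cdots$ be the sizes of the Jordan blocks of $\hT_{X_M}$ with eigenvalues of modulus one, a missing block having size $0$. If $Y$ is an almost stabilizing solution of an $\eps$-perturbation of \eqref{dare}, then the largest possible residual has order exactly
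\begin{equation}\label{nu}
\eps^{1/\nu},\qquad \nu:=\max\{1,\ k_1-\tfrac12,\ 2k_2\}.
\end{equation}
Thus a backward error $O(\eps)$ is inherited if and only if $k_1+k_2\le1$. For the second question, we show that averaging $Y$ with $\R(Y)$ restores the order $\eps$ if and only if $\nu\le2$. We then construct a critical equation near which, for large $n$, every smooth correction loses about half of the digits in the residual.

Backward errors and perturbation bounds for stabilizing solutions of standard and periodic DAREs are given in \cite{Sun,LS}. For unimodular eigenvalues, the closest work is the stability theory of invariant Lagrangian subspaces \cite{RR,MMRR}, which concerns the forward error $Y-X_M$. In our setting that error has worst-case order $\eps^{1/(2k_1)}$ when $k_1\ge1$, so it overestimates the residual whenever $k_1>k_2$. In eigenvalue problems it is known that squaring can cost accuracy \cite{VL} and that restoring a structure can enlarge a backward error \cite{MV}. We know of no earlier determination of the exponent \eqref{nu}, or of a lower bound covering all smooth corrections. Our diagonal scalings are those of Lidskii's perturbation theory \cite{MBO}.

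Section~\ref{sec2} collects the notation and three lemmas. Section~\ref{sec3} proves \eqref{nu}, and Section~\ref{sec4} treats corrections. Examples in closed form are given in Section~\ref{sec5}, and Section~\ref{sec6} concludes.

\section{Preliminaries}\label{sec2}

Put $\widehat B:=[\,\ol B\ \ \ol AB\,]$ and $\widehat R:=\ol R\oplus R_H$, so that $\widehat G=\widehat B\widehat R^{-1}\widehat B^H$. We need the following facts from \cite[Theorem 3.1]{FC} and \cite[Sections 2 and 3]{CF}.

\begin{Theorem}\label{thm:known}
Under \eqref{ma}, the set $\R_\le\cap\mathbb P$ has a largest element $X_M$, which is the maximal solution of \eqref{cdare} and of \eqref{dare}. The pair $(\widehat A,\widehat B)$ is stabilizable, $\widehat R+\widehat B^HX_M\widehat B>0$, $(I+\widehat GX_M)^{-1}\widehat A=\hT_{X_M}$, and $\rho(\hT_{X_M})\le1$.
\end{Theorem}

Abbreviate $T:=T_{X_M}$ and $\hT:=\ol TT$, and let
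\[
G_M:=BR_{X_M}^{-1}B^H,\qquad \Gamma:=\widehat B(\widehat R+\widehat B^HX_M\widehat B)^{-1}\widehat B^H=KK^H .
\]
Fix a sufficiently small $\delta>0$. With $Y\in\Hn$ such that $\|Y-X_M\|\le\delta$ we associate
\[
E:=Y-X_M,\qquad D:=Y-\R(Y),\qquad \Delta:=Y-\widehat\R(Y).
\]
The number $\delta$, the positive constants $c,C$ and all implied constants may depend on the equation, but not on $Y$ or $\eps$. Subtracting the equations for $X_M$ gives
\begin{equation}\label{shift}
D=E-T^H\ol E(I+G_M\ol E)^{-1}T,\qquad \Delta=E-\hT^HE(I+\Gamma E)^{-1}\hT,
\end{equation}
and $(I+\widehat GY)^{-1}\widehat A=(I+\Gamma E)^{-1}\hT$. Since $\Delta=D+\R(Y)-\R(Y-D)$, we have
\begin{equation}\label{DD}
\Delta=D+T^H\ol DT+O(\|E\|\,\|D\|).
\end{equation}
With $\Gamma_E:=K(I+K^HEK)^{-1}K^H\ge\frac12\Gamma$, the second identity in \eqref{shift} reads
\begin{equation}\label{star}
\hT^HE\hT-E=\hT^HE\,\Gamma_EE\hT-\Delta .
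\end{equation}
Stabilizability, the Hautus test and compactness of the unit circle give
\begin{equation}\label{pbh}
\|v\|\le C\bigl(\|(\hT-\mu I)^Hv\|+\|K^Hv\|\bigr),\qquad v\in\mathbb C^n,\quad|\mu|=1 .
\end{equation}

Let $N_j$ be the nilpotent upper shift of order $k_j$. A fixed congruence of $E$, $D$ and $\Delta$ affects only our constants, and we use this freedom to normalize $T$. The next lemma is a fragment of the canonical form under consimilarity \cite{HH}.

\begin{Lemma}\label{lem:coord}
After a congruence we may assume that
\[
\hT=\lambda_1e^{N_1}\oplus\dots\oplus\lambda_\ell e^{N_\ell}\oplus T_0,\qquad|\lambda_j|=1,\quad\rho(T_0)<1,
\]
and that $T^H$ acts as $e^{N_j^T/2}$ on the coordinate vectors of every block with $\lambda_j=1$. If $k_1>k_2$, then $\lambda_1=1$.
\end{Lemma}

\begin{proof}
The antilinear map $\mathcal Av:=T^H\ol v$ satisfies $\mathcal A^2=\hT^H$. The congruence $E\mapsto V^HEV$ replaces $T$ by $\ol V^{-1}TV$ and $\mathcal A$ by $V^H\mathcal AV^{-H}$, so any basis may be chosen for $\mathcal A$. For $\lambda\ne0$, the map $\mathcal A$ carries the Jordan chains of $\hT^H$ at $\lambda$ bijectively to those at $\ol\lambda$.

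On the root subspace at $1$, write $\hT^H=e^{\mathcal N}$, where $\mathcal N$ is nilpotent and is a real polynomial in $\hT^H$. There $e^{-\mathcal N/2}\mathcal A$ is an antilinear involution commuting with $\mathcal N$. Choose a Jordan basis of $\mathcal N$ in the real space of its fixed vectors. On the root subspace at any other unimodular $\lambda$, choose a Jordan basis of the nilpotent logarithm of $\lambda^{-1}\hT^H$.

If $k_1>k_2$, then $\lambda_1=\ol{\lambda_1}$, and the eigenvectors at $\lambda_1$ that belong to chains of length $k_1$ span an $\mathcal A$-invariant line. On this line $\mathcal Aw=\mu w$ gives $\mathcal A^2w=|\mu|^2w$, so $\lambda_1=1$.
\end{proof}

The limit of our rescaled equations is a continuous-time Riccati equation. For the upper shift $N$ of order $k$, a number $g>0$ and $P\in\mathbb H_k$, put
\[
\F(P):=N^TP+PN-gPe_ke_k^TP,\qquad N_P:=N-ge_ke_k^TP .
\]
With $x(z):=(1,z,\dots,z^{k-1})^T$, the characteristic polynomial of $N_P$ is $q_P(z)=z^k+ge_k^TPx(z)$. From $Nx(z)=zx(z)-z^ke_k$ we get the classical return difference identity
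\begin{equation}\label{rd}
|q_P(\ii\omega)|^2=\omega^{2k}-g\,x(\ii\omega)^H\F(P)x(\ii\omega),\qquad\omega\in\mathbb R .
\end{equation}
Call $P$ \emph{regular} if the derivative $Z\mapsto N_P^HZ+ZN_P$ of $\F$ at $P$ is invertible, and \emph{stabilizing} if the eigenvalues of $N_P$ have negative real parts. A stabilizing $P$ is regular. For $k\ge2$ let $\Omega:=\ii(e_1e_2^T-e_2e_1^T)$.

\begin{Lemma}\label{lem:model}
The equation $\F(P)+e_1e_1^T=0$ has a unique stabilizing solution $P_*$. It is real, $(P_*)_{kk}>0$, and the following statements hold.
\begin{enumerate}
\item[(i)] If $\F(P)+\chi e_1e_1^T=0$ with $\chi=\pm1$, and no eigenvalue of $N_P$ has positive real part, then $\chi=1$ and $P=P_*$.
\item[(ii)] If $k\ge2$ and $\xi\ne0$ is real and small, then $\F(P)+e_1e_1^T+\xi\Omega=0$ has a stabilizing solution with $\im P_{k-1,k}\ne0$.
\item[(iii)] If $k\ge2$, then $\F(P)+e_1e_1^T=0$ has a regular solution with $\im P_{k-1,k}\ne0$.
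\end{enumerate}
\end{Lemma}

\begin{proof}
Existence and uniqueness are standard \cite{LR}, since $(N,e_k)$ is controllable and $(e_1^T,N)$ is observable. Uniqueness makes $P_*$ real. Put $L:=N_{P_*}$ and $a:=g(P_*)_{kk}=-\operatorname{tr}L>0$.

(i) By \eqref{rd}, $|q_P(\ii\omega)|^2=\omega^{2k}+g\chi$. Hence $\chi=1$ and $q_P$ has no imaginary zero, so $P$ is stabilizing.

(ii) The implicit function theorem gives a branch of stabilizing solutions, whose derivative at $\xi=0$ is $\dot P=\int_0^\infty e^{\tau L^T}\Omega e^{\tau L}d\tau$. Let $y(\tau):=e_1^Te^{\tau L}e_k$, so that $y(0)=0$ and $y\not\equiv0$. Since $e_2^T=e_1^TL$ and $e_{k-1}=(L+aI)e_k$,
\[
\dot P_{k-1,k}=\ii\int_0^\infty\bigl[(y'+ay)y'-(y''+ay')y\bigr]d\tau=2\ii\int_0^\infty (y')^2d\tau\ne0 .
\]

(iii) By \eqref{rd}, the eigenvalues of $L$ are the $k$ simple zeros of $(-1)^kz^{2k}+g$ in the left half-plane. At least one of them, $\zeta$, is not real. Let $u^HL=\zeta u^H$ with $u\neq 0$. Then $u_k\ne0$, because $N$ is nilpotent, and we take $u_k=1$. Substitution shows that $P:=P_*+2g^{-1}(\re\zeta)uu^H$ is a solution. The matrix $N_P$ agrees with $L$ on $\ker u^H$, and $u^HN_P=-\ol\zeta u^H$. Thus only $\zeta$ is replaced by $-\ol\zeta$, and $P$ is regular. Finally, $e_{k-1}=(L+aI)e_k$ gives $u_{k-1}=\ol\zeta+a\notin\mathbb R$.
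\end{proof}

The last lemma bounds the columns of $E$ in each Jordan block independently of the sizes of the other blocks. Let $x_j(\omega)\in\mathbb C^n$ equal $x(\ii\omega)$ in block $j$ and vanish elsewhere.

\begin{Lemma}\label{lem:col}
Let $\|E\|\le\delta$ and $\|\Delta\|\le\eps\le1$.
\begin{enumerate}
\item[(i)] The columns of $E$ that belong to $T_0$ are $O(\eps)$.
\item[(ii)] Let $1\le j\le\ell$ and $\eps^{1/k_j}\le s\le1$. If $x_j(\omega)^H\Delta x_j(\omega)=O(s^{2k_j})$ for $|\omega|\le s$, then the $a$th column of $E$ in block $j$ is $O(s^{k_j+1-a})$. This always applies with $s=\eps^{1/(2k_j)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By \eqref{star}, these columns form a matrix $Z$ with $\hT^HZT_0-Z=O(\delta\|Z\|+\eps)$. The operator on the left is invertible, since $\rho(\hT)\rho(T_0)<1$, and $\delta$ is small.

(ii) We first show that, for all $x\in\mathbb C^n$ and $|\mu|=1$,
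\begin{equation}\label{key}
\|Ex\|\le C\bigl(\|\hT x-\mu x\|+|x^H\Delta x|^{1/2}+\|\Delta x\|\bigr).
\end{equation}
Put $r:=\hT x-\mu x$ and $v:=E\hT x$, so that $Ex=\ol\mu(v-Er)$. The quadratic form of \eqref{star} at $x$ gives
\[
\tfrac12\|K^Hv\|^2\le v^H\Gamma_Ev=2\re(r^Hv)-r^HEr+x^H\Delta x .
\]
Multiplying \eqref{star} by $x$ gives $\|(\hT-\mu I)^Hv\|\le C(\|K^Hv\|+\|r\|+\|\Delta x\|)$. By \eqref{pbh},
\[
\|v\|\le C\bigl(\|r\|^{1/2}\|v\|^{1/2}+\|r\|+|x^H\Delta x|^{1/2}+\|\Delta x\|\bigr),
\]
and \eqref{key} follows.

Now take $x=x_j(\omega)$ and $\mu=\lambda_je^{\ii\omega}$. The matrix $e^{N_j}-e^{\ii\omega}I$ is a bounded matrix times $N_j-\ii\omega I$, so $r=O(|\omega|^{k_j})$. Hence the vector polynomial $Ex_j(\omega)$ is $O(s^{k_j})$ on $[-s,s]$, and its coefficient of $\omega^{a-1}$ is $O(s^{k_j+1-a})$.
\end{proof}

\section{Inheritance of approximate solutions}\label{sec3}

We consider two classes of matrices $Y\in\Hn$ with $\|Y-X_M\|\le\delta$. The class $\mathcal Z_\eps$ consists of those with $\|Y-\widehat\R(Y)\|\le\eps$. The class $\mathcal Y_\eps$ consists of the almost stabilizing solutions of perturbed DAREs, that is, of those with
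\[
Y=\widetilde A^HY(I+\widetilde GY)^{-1}\widetilde A+\widetilde H,\qquad\rho\bigl((I+\widetilde GY)^{-1}\widetilde A\bigr)\le1,
\]
for some $\widetilde A\in\mathbb C^{n\times n}$ and $\widetilde G,\widetilde H\in\Hn$ within $\eps$ of $\widehat A,\widehat G,\widehat H$. For small $\eps$ we have $\mathcal Y_\eps\subseteq\mathcal Z_{C\eps}$.

The delicate upper bounds occur when one Jordan block is larger than all the others.

\begin{Proposition}\label{prop:upper}
Let $k:=k_1>k_2$ and $k\ge2$, and put $t:=\eps^{1/\max\{1,2k_2\}}$. As $\eps\to0$,
\[
D=O(\eps^{1/k}+t)\ \text{ on }\mathcal Z_\eps,\qquad D=O(\eps^{2/(2k-1)}+t)\ \text{ on }\mathcal Y_\eps .
\]
\end{Proposition}

\begin{proof}
\emph{Step 1: scaling.} Let $Y\in\mathcal Z_\eps$ and $\eta:=e_1^T\Delta e_1$. Define
\[
s_0:=\eps^{1/(2k-1)},\quad s:=\max\{s_0,|\eta|^{1/(2k)}\},\quad\theta:=\frac{\eps}{s^{2k-1}},\quad\kappa:=\theta+\frac ts,\quad\chi:=\frac{\eta}{s^{2k}} .
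\]
Then $t\le s_0\le s\le\eps^{1/(2k)}$, $s\le\theta\le1$ and $|\chi|\le1$. Let $S_j:=\operatorname{diag}(s^{k_j-1},\dots,s,1)$ and $S:=S_1\oplus\dots\oplus S_\ell\oplus I$, and put
\[
U:=s^{-1}ES^{-1},\qquad X:=S^{-1}U,\qquad J:=S\hT S^{-1}=\bigoplus_j\lambda_je^{sN_j}\oplus T_0 .
\]
For $|\omega|\le s$ we have $x_1(\omega)^H\Delta x_1(\omega)=\eta+O(\eps s)=O(s^{2k})$. By Lemma~\ref{lem:col}, the first block column of $U$ is $O(1)$. The other block columns of $E$ are $O(t)$, and those of $U$ are $O(t/s)$. In particular $E=O(s)$. Equation \eqref{star} becomes
\begin{equation}\label{scaled}
s^{-1}(J^HXJ-X)=J^HU^H\Gamma_EUJ-s^{-2}S^{-1}\Delta S^{-1}.
\end{equation}
The $(1,1)$ block of $s^{-2}S^{-1}\Delta S^{-1}$ is $\chi e_1e_1^T+O(\theta)$. For $2\le j\le\ell$, its $(j,1)$ block is $O(\eps s^{-k-k_j})=O(\theta)$.

For small $s$ and all $Z\in\mathbb C^{k_j\times k}$,
\begin{equation}\label{inj}
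\|Z\|\le C\bigl(s^{-1}\|\ol{\lambda_j}e^{sN_j^T}Ze^{sN_1}-Z\|+\|Ze_k\|\bigr).
\end{equation}
This is clear if $\lambda_j\ne1$. If $\lambda_j=1$, it holds because the limiting map $Z\mapsto(N_j^TZ+ZN_1,\,Ze_k)$ is injective: on its kernel, $Ze_k=0$ and $Ze_{a-1}=-N_j^TZe_a$.

Apply \eqref{inj} to the block $X_{j1}$, using \eqref{scaled}, $\lambda_1=1$ and $X_{j1}e_k=(e_k^TU_{1j})^H$. We obtain
\[
P:=X_{11}=O(1),\qquad X_{j1}=O(\kappa)\quad(2\le j\le\ell).
\]
Also $X_{01}=O(\eps s^{-k})=O(\kappa)$ by Lemma~\ref{lem:col}(i). Up to $O(\kappa)$, the first block column of $U=SX$ is therefore $e_ke_k^TP$ padded with zeros. Since $\Gamma_E=\Gamma+O(s)$, the $(1,1)$ block of \eqref{scaled} yields
\begin{equation}\label{approx}
\F(P)+\chi e_1e_1^T=O(\kappa),
\end{equation}
where $g:=e_k^T\Gamma e_k$ is positive by \eqref{pbh}.

\emph{Step 2: the residual.} With $\beta:=s^2P_{k-1,k}$, Step 1 gives
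\[
E=sP_{kk}\,e_ke_k^T+\beta\,e_{k-1}e_k^T+\ol\beta\,e_ke_{k-1}^T+O(s^3+t).
\]
By Lemma~\ref{lem:coord}, $T^He_k=e_k$ and $T^He_{k-1}=e_{k-1}+\frac12e_k$. Insert this in $D=E-T^H\ol ET+T^H\ol EG_M\ol ET+O(s^3)$. For a real number $\gamma=O(s^2)$ we get
\begin{equation}\label{Dexp}
D=(\beta-\ol\beta)(e_{k-1}e_k^T-e_ke_{k-1}^T)+\gamma\,e_ke_k^T+O(s^3+t).
\end{equation}
The map $Z\mapsto T^H\ol ZT$ changes the sign of the first term and fixes the second. As $\eps\le t$, equation \eqref{DD} forces $\gamma=O(s^3+t)$. Hence
\begin{equation}\label{Dbound}
\|D\|\le C\bigl(s^2|\im P_{k-1,k}|+s^3+t\bigr)=O(s^2+t).
\end{equation}
Since $s^2\le\eps^{1/k}$, the first assertion follows.

\emph{Step 3: the stability condition.} Suppose that the second assertion fails. After multiplying $\eps$ by a constant, we have a sequence of matrices $Y\in\mathcal Y_\eps\cap\mathcal Z_\eps$ with $\eps\to0$ and $\|D\|/(s_0^2+t)\to\infty$. By \eqref{Dbound}, $s/s_0\to\infty$. Thus $\kappa\to0$, and eventually $\chi=\pm1$. Pass to a subsequence on which $\chi$ is constant and $P\to P_\infty$. Then $\F(P_\infty)+\chi e_1e_1^T=0$.

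The perturbed closed-loop matrix is $\widetilde T=\hT-\Gamma_EE\hT+O(\eps)$. Therefore
\[
S\widetilde TS^{-1}=J-sS\Gamma_EUJ+O(\eps s^{1-k})=J_0+sM+o(s),
\]
where $J_0:=\bigoplus_j\lambda_jI\oplus T_0$ and $M$ is a constant matrix. All block columns of $U$ except the first tend to zero, so the first block row of $M$ is $[N_{P_\infty}\ 0\ \cdots\ 0]$. Let $M'$ be the principal submatrix of $M$ on the blocks with $\lambda_j=1$, and let $n'$ be its order. Then $s^{-n'}\det((1+s\zeta)I-\widetilde T)$ converges, locally uniformly in $\zeta$, to a nonzero multiple of $\det(\zeta I-M')$. So each eigenvalue $\zeta$ of $N_{P_\infty}$ gives an eigenvalue $1+s\zeta+o(s)$ of $\widetilde T$. Since $\rho(\widetilde T)\le1$, we have $\re\zeta\le0$.

By Lemma~\ref{lem:model}(i), $\chi=1$ and $P_\infty=P_*$. As $P_*$ is regular, \eqref{approx} gives $P=P_*+O(\kappa)$. As $P_*$ is real, \eqref{Dbound} gives
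\[
\|D\|=O(s^2\kappa+s^3+t)=O(s^2\theta+t).
\]
But $s^2\theta=s_0^2(s_0/s)^{2k-3}\le s_0^2$, a contradiction.
\end{proof}

For the lower bounds, we lift solutions of the model equation to exact solutions of perturbed DAREs.

\begin{Proposition}\label{prop:lift}
Let $W\in\mathbb C^{n\times k}$ have rank $k$ and satisfy $W^H\hT=\lambda e^NW^H$ with $|\lambda|=1$. Put $w:=We_k$, $g:=w^H\Gamma w$ and $S:=\operatorname{diag}(s^{k-1},\dots,s,1)$. Then $g>0$. If $P$ is a regular solution of $\F(P)+Q=0$, then for small $s>0$ there is $Y\in\Hn$ with
\[
E=sWS\bigl(P+O(s)\bigr)SW^H,\qquad\Delta=s^2WSQSW^H .
\]
If $P$ is stabilizing, then $Y$ is an almost stabilizing solution of \eqref{dare} with $\widehat H$ replaced by $\widehat H+\Delta$.
\end{Proposition}

\begin{proof}
Since $\hT^Hw=\ol\lambda w$, \eqref{pbh} gives $g>0$. Let $\Gamma_s:=SW^H\Gamma WS=ge_ke_k^T+O(s)$. For $E=sWSXSW^H$ with $X\in\mathbb H_k$, equation \eqref{shift} gives $\Delta=s^2WS\,\mathcal G(s,X)SW^H$, where
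\[
\mathcal G(s,X):=s^{-1}\bigl(X-e^{sN^T}X(I+s\Gamma_sX)^{-1}e^{sN}\bigr).
\]
This function is analytic at $s=0$, and $\mathcal G(0,X)=-\F(X)$. By the implicit function theorem, $\mathcal G(s,X)=Q$ has a Hermitian solution $X=P+O(s)$.

The closed-loop matrix $(I+\Gamma E)^{-1}\hT$ agrees with $\hT$ on the invariant subspace $\ker W^H$. On the quotient it is similar to
\[
\lambda(I+s\Gamma_sX)^{-1}e^{sN}=\lambda\bigl(I+sN_P+O(s^2)\bigr),
\]
which has spectral radius less than one if $P$ is stabilizing and $s$ is small.
\end{proof}

The two propositions lead to our main result.

\begin{Theorem}\label{thm:main}
Assume \eqref{ma}, let $\delta$ be sufficiently small, and put
\[
\nu:=\max\{1,\,k_1-\tfrac12,\,2k_2\},\qquad\nu':=\max\{1,\,k_1,\,2k_2\}.
\]
Then, as $\eps\to0$,
\[
\sup_{Y\in\mathcal Y_\eps}\|Y-\R(Y)\|\asymp\eps^{1/\nu},\qquad\sup_{Y\in\mathcal Z_\eps}\|Y-\R(Y)\|\asymp\eps^{1/\nu'} .
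\]
Both orders are attained by perturbing $\widehat H$ alone.
\end{Theorem}

\begin{proof}
\emph{Upper bounds.} If $k_1=k_2$, including the case $k_1=0$, they follow from $D=O(\|E\|)$ and Lemma~\ref{lem:col}. If $(k_1,k_2)=(1,0)$, that lemma gives $E=\alpha e_1e_1^T+O(\eps)$ with real $\alpha=O(\eps^{1/2})$. Since $T^He_1=e_1$, we get $D=O(\eps)$. Proposition~\ref{prop:upper} covers the remaining cases.

\emph{Lower bounds.} Three constructions cover all cases.

(a) Let $k:=k_2\ge1$. For $j=1,2$, let $W_j$ consist of the last $k$ coordinate vectors of block $j$. If one of $\lambda_1,\lambda_2$ differs from $1$, let $W$ be the corresponding $W_j$. Otherwise let $W:=W_1+\ii W_2$. In both cases $w':=T^H\ol w$ is not a multiple of $w=We_k$. Indeed, in the first case $w'=\mu w$ would give $\hT^Hw=|\mu|^2w$, and in the second case $w'=(W_1-\ii W_2)e_k$. Proposition~\ref{prop:lift} with $Q=e_1e_1^T$ and $P=P_*$ gives an almost stabilizing solution with
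\[
\Delta=O(s^{2k_2}),\qquad D=s(P_*)_{kk}\,(ww^H-w'w'^H)+O(s^2).
\]
Both suprema are therefore at least $c\,\eps^{1/(2k_2)}$.

(b) Let $k:=k_1>k_2$ and $k\ge2$, and let $W$ consist of the coordinate vectors of the first block. For the solutions of Proposition~\ref{prop:lift}, the computation leading to \eqref{Dexp} gives
\[
D_{k-1,k}=2\ii s^2\im P_{k-1,k}+O(s^3).
\]
With $P$ from Lemma~\ref{lem:model}(ii), the solution is almost stabilizing and $\Delta=O(s^{2k-1})$. So the first supremum is at least $c\,\eps^{2/(2k-1)}$. With $P$ from Lemma~\ref{lem:model}(iii) we have $\Delta=O(s^{2k})$, so the second is at least $c\,\eps^{1/k}$.

(c) Let $k_1+k_2\le1$. There are almost stabilizing solutions, with only $\widehat H$ perturbed, for which $\|\Delta\|\asymp\eps$. Use Proposition~\ref{prop:lift} with $Q=1$ if $k_1=1$, and the implicit function theorem if $k_1=0$. By \eqref{DD}, $\|D\|\ge c\|\Delta\|$.
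\end{proof}

\begin{Corollary}\label{cor}
Among the CDAREs of order $n\ge2$ that satisfy \eqref{ma}, the largest value of $\nu'$ is $n$. The largest value of $\nu$ is $n$ for even $n$, and $n-\frac12$ for odd $n$.
\end{Corollary}

\begin{proof}
The upper bounds follow from $k_1+k_2\le n$. For attainment, let $B=I$, $R>0$ and $H=0$, and let $A$ be real and upper triangular with unit diagonal. Then \eqref{ma} holds, since $0\in\R_\le\cap\mathbb P$ and large multiples of $I$ lie in $\mathbb T$. The matrix $X=X_M\ge0$ satisfies $X=A^T\ol XA-A^T\ol XR_X^{-1}\ol XA$. If its first $j-1$ columns vanish, the $(j,j)$ entry of this equation shows that the $j$th column vanishes too. Hence $X_M=0$ and $\hT=A^2$. Take for $A$ one Jordan block, or two of equal size.
\end{proof}

If $k_1\ge1$, Lemma~\ref{lem:col} and Proposition~\ref{prop:lift}, applied to the first block, also show that the largest forward error on either class has order $\eps^{1/(2k_1)}$.

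\section{Corrections of the computed solution}\label{sec4}

When $D$ is much larger than $\Delta$, the fixed-point iteration started at $Y$ nearly alternates between $Y$ and $\R(Y)$. This suggests taking their mean.

\begin{Proposition}\label{prop:avg}
Under the hypotheses of Theorem~\ref{thm:main}, let $Z:=\frac12(Y+\R(Y))$. Then $\sup_{Y\in\mathcal Y_\eps}\|Z-\R(Z)\|$ is $O(\eps)$ if $\nu\le2$, and has order exactly $\eps^{2/\nu}$ if $\nu>2$.
\end{Proposition}

\begin{proof}
The mean of $\R(Z+\frac12D)$ and $\R(Z-\frac12D)$ is $Z-\frac12\Delta$. Taylor's formula and \eqref{shift} give
\[
Z-\R(Z)=\tfrac12\Delta-\tfrac14T^H\ol DG_M\ol DT+O(\|E\|\,\|D\|^2),
\]
which proves the upper bounds.

Let $\nu>2$ and choose $Y\in\mathcal Y_\eps$ with $\|D\|\asymp\eps^{1/\nu}$. By \eqref{DD}, every limit point $D_0$ of $D/\|D\|$ satisfies $T^H\ol{D_0}T=-D_0$. It suffices to show that $B^H\ol{D_0}T\ne0$. Suppose otherwise. The matrices $\ol{D_0}T$ and $\ol{D_0}$ have the same rank, hence the same range, so $B^H\ol{D_0}=0$. For $X\in\mathbb T$, the range of $T_X-T$ lies in that of $B$. Thus $T_X^H\ol{D_0}T_X=-D_0$, and so $\hT_X^HD_0\hT_X=D_0$. This contradicts $\rho(\hT_X)<1$ and $\|D_0\|=1$.
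\end{proof}

Now allow an arbitrary correction $Z=\Psi(A,G,H,Y)\in\Hn$, which may use the exact coefficients of the CDARE. We call $\Psi$ \emph{smooth} if it is $C^\infty$ in the real and imaginary parts of its arguments. This covers every fixed sequence of sums, products, conjugations, transpositions and inversions, provided that the inverted matrices are nonsingular at the point considered. It does not cover a Newton step at a critical equation, where the derivative is singular.

In the rest of this section we use $N$, $\F$, $\Omega$ and $q_P$ with $k=n$ and $g=1$. Put
\[
A_0:=e^N,\qquad G_0:=\int_0^1e^{\tau N}e_ne_n^Te^{\tau N^T}d\tau>0 .
\]
By the proof of Corollary~\ref{cor}, the CDARE with coefficients $(A_0,G_0,0)$ has $X_M=0$ and $k_1=n$.

\begin{Theorem}\label{thm:smooth}
Let $n\ge3$ and $d:=2\lfloor n/4\rfloor+2$. Let $\Psi$ be smooth near $(A_0,G_0,0,0)$, with $\Psi(A_0,G_0,0,0)=0$. Then there is $c>0$ such that, for every small $\eps>0$, one can find
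\begin{enumerate}
\item[(i)] a CDARE with real coefficients $A$, $G>0$ and $H>0$, and
\item[(ii)] the stabilizing solution $Y$ of a DARE whose coefficients are within $\eps$ of the corresponding $\widehat A,\widehat G,\widehat H$,
\end{enumerate}
for which $Z:=\Psi(A,G,H,Y)$ satisfies
\[
\|Z-\R(Z)\|\ge c\,\eps^{2d/(2n-1)}\ge c\,\eps^{(n+4)/(2n-1)} .
\]
Moreover, $(A,G,H,Y)\to(A_0,G_0,0,0)$ as $\eps\to0$.
\end{Theorem}

The exponent $2d/(2n-1)$ is less than one for $n=3$ and for all $n\ge5$, and it tends to $\frac12$. The equations in (i) satisfy \eqref{ma} and are not critical. This is consistent with Theorem~\ref{thm:main}, whose constants depend on the equation.

\begin{proof}
\emph{Step 1: a family of CDAREs.} For small $Q,X\in\Hn$, let $\phi_Q(X)$ be the value at time $1$ of the solution of $\dot X=\F(X)+Q$ that starts at $X$. The standard linearization of this differential equation gives
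\[
\phi_Q(X)=A_Q^HX(I+G_QX)^{-1}A_Q+H_Q ,
\]
where $A_Q=M_{11}^{-1}$, $G_Q=M_{11}^{-1}M_{12}$, $H_Q=M_{21}M_{11}^{-1}$ and
\[
\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}=\exp\begin{bmatrix}-N&e_ne_n^T\\Q&N^T\end{bmatrix}.
\]
These coefficients are analytic in $Q$, are real for real $Q$, and equal $A_0,G_0,0$ at $Q=0$.

Differentiating the equation shows that $\dot X(\tau)=V(\tau)^H\dot X(0)V(\tau)$, where $\dot V=VN_{X(\tau)}$ and $V(0)=I$. In particular, $H_Q=\phi_Q(0)>0$ if $Q>0$. Moreover, $V(\tau)$ is close to $e^{\tau N}$, and the map $Z\mapsto\int_0^1e^{\tau N^T}Ze^{\tau N}d\tau$ is unipotent. Hence
\begin{equation}\label{flow}
\|\phi_Q(X)-X\|\asymp\|\F(X)+Q\|.
\end{equation}

For real $Q$, consider the CDARE with coefficients $(A_Q,G_Q,H_Q)$. Its residual at a small $Z\in\Hn$ is $r:=Z-\phi_Q(\ol Z)$, and
\[
r-\ol r=(Z-\ol Z)+\phi_Q(Z)-\phi_Q(\ol Z).
\]
The derivative of $\phi_0$ at $0$ is unipotent, so $Z-\ol Z=O(\|r\|)$. With $\re Z:=\frac12(Z+\ol Z)$, we deduce from \eqref{flow} that
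\begin{equation}\label{real}
\|\F(\re Z)+Q\|\le C\|r\| .
\end{equation}

\emph{Step 2: the perturbed solutions.} For a polynomial $h$ put $h^\sharp(z):=(-1)^nh(-z)$. For $a\in\mathbb C^n$ put $\pi_a(z):=z^n+\sum_ja_jz^{n-j}$. For $(p,\xi)\in\mathbb C^n\times\mathbb C$, define the monic polynomial $f_{p,\xi}$ by
\[
(-1)^nf_{p,\xi}(\ii\omega)=\omega^{2n}+\sum_{j=1}^np_j\omega^{2j-2}-2\xi\omega .
\]
Choose an open ball $\mathcal O\subset\mathbb R^{n+1}$, close to $(e_1,0)$, on which all $p_j$ are positive. On $\mathcal O$ the zeros of $f_{p,\xi}$ are simple, and
\begin{equation}\label{family}
\F(Y)+Q+\xi\Omega=0,\qquad Q:=\operatorname{diag}(p),
\end{equation}
has a stabilizing solution $Y$ near $P_*$. Write $q_Y=\pi_a$. By \eqref{rd}, $\pi_a\pi_{\ol a}^\sharp=f_{p,\xi}$.

With $S=\operatorname{diag}(s^{n-1},\dots,s,1)$, the scaled data
\[
Q_s:=s^2SQS,\qquad\xi_s:=s^{2n-1}\xi,\qquad Y_s:=sSYS
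\]
also satisfy \eqref{family}, and $a_j$ becomes $s^ja_j$. Thus $Y_s$ is an exponentially attracting fixed point of $\phi_{Q_s+\xi_s\Omega}$, and so it is the stabilizing solution of the DARE obtained by applying this map twice. The coefficients of that DARE are given by the formulas \eqref{coeff} with all conjugations omitted. They differ by $O(s^{2n-1})$ from the transformed coefficients of the real CDARE belonging to $Q_s$. It therefore suffices to find one point of $\mathcal O$ for which the corrected solution has residual $\|r\|\ge cs^{2d}$ for all small $s$.

\emph{Step 3: a Taylor expansion.} In \eqref{family}, the numbers $p_j$ and $\xi$ are read off from $\pi_a\pi_{\ol a}^\sharp$. The last row and column of $Y$ consist of the $a_j$ and the $\ol{a_j}$, and \eqref{family} determines the other rows successively. Hence there are polynomial maps $Q(a)$ and $Y(a)$ in $(a,\ol a)$ that vanish at $0$ and reproduce $Q_s$ and $Y_s$ on the scaled family. By taking real and Hermitian parts, we may assume that $Q(a)$ is real diagonal and $Y(a)$ is Hermitian for every $a$.

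For all small $a\in\mathbb C^n$, define
\begin{gather*}
Z(a):=\Psi\bigl(A_{Q(a)},G_{Q(a)},H_{Q(a)},Y(a)\bigr),\qquad u_a:=q_{\re Z(a)},\\
\mathcal E(a):=u_au_a^\sharp-\bigl(\text{even part of }\pi_a\pi_{\ol a}^\sharp\bigr).
\end{gather*}
The real polynomial $u_a$ depends smoothly on $a$, and $u_0=z^n$. On the scaled family, \eqref{rd} and \eqref{real} show that the coefficients of $\mathcal E(a)$ are $O(\|r\|)$.

Expand $\mathcal E$ at $0$ in the variables $a$ and $b=\ol a$, giving $a_j$ and $b_j$ the weight $j$. Let $\mathcal E_l(a,b)$ be the part of weight $l$, which is a polynomial. On the scaled family over a point of $\mathcal O$,
\[
\mathcal E=\sum_{l\le2d}s^l\mathcal E_l(a,\ol a)+O(s^{2d+1}).
\]
We are done unless $\mathcal E_0,\dots,\mathcal E_{2d}$ all vanish at every point of $\mathcal O$. Suppose that they do.

\emph{Step 4: analytic continuation.} Let $\mathcal W$ be the set of $(p,\xi,\zeta)\in\mathbb C^{n+1}\times\mathbb C^{2n}$ with $f_{p,\xi}=\prod_j(z-\zeta_j)$. Define $a$ and $b$ on $\mathcal W$ by
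\[
\pi_a=\prod_{j\le n}(z-\zeta_j),\qquad\pi_b^\sharp=\prod_{j>n}(z-\zeta_j).
\]
The points with distinct $\zeta_j$ form a dense subset $\mathcal W^\circ$, which is a covering space of the complement of the discriminant locus in $\mathbb C^{n+1}$.

This covering is connected. Indeed, the $f_{p,\xi}$ include all polynomials $z^{2n}+z+\beta$, and $z^{2n}+z$ has simple critical points with distinct critical values. Its monodromy group is transitive and generated by transpositions, so it is the full symmetric group; see \cite[Section 4.4]{Se}.

The functions $\mathcal E_l(a,b)$ with $l\le2d$ are holomorphic on $\mathcal W^\circ$ and vanish on a sheet over the real open set $\mathcal O$. They therefore vanish on all of $\mathcal W$.

\emph{Step 5: a contradiction.} For real $\tau$, take
\[
\pi_a=z^n+\ii\tau z^{n-d},\qquad b=\ol a .
\]
Since $d$ is even, $\pi_a\pi_b^\sharp=z^{2n}+\tau^2z^{2n-2d}$, which has the form $f_{p,0}$. So this pair comes from a point of $\mathcal W$. As $\tau$ has weight $d$, Step 4 gives $\mathcal E(a)=O(\tau^3)$.

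Write $u_a=z^n+\tau h_1+\tau^2h_2+O(\tau^3)$ with real polynomials $h_1,h_2$. Comparing the coefficients of $\tau$ and $\tau^2$ yields
\[
h_1^\sharp=-h_1,\qquad z^n(h_2+h_2^\sharp)-h_1^2=z^{2n-2d}.
\]
Since $2n-2d<n$, the lowest nonzero coefficient of $h_1^2$ must be $-1$. This is impossible for a real polynomial.
\end{proof}

\section{Examples}\label{sec5}

The following examples of order two show the two sources of loss in \eqref{nu}.

\begin{example}
Let $A=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, $B=R=I$ and $H=0$. Taking traces in \eqref{cdare} shows that $X_M=0$. We have $\widehat A=I$, $\widehat G=2I$, $\widehat H=0$ and $k_1=k_2=1$. For $y>0$, the matrix $Y=\operatorname{diag}(y,0)$ is an almost stabilizing solution of \eqref{dare} with $\widehat H$ replaced by $\operatorname{diag}(\eps,0)$, where $\eps=2y^2/(1+2y)$. Its residual is
\[
Y-\R(Y)=\operatorname{diag}\Bigl(y,\,-\frac y{1+y}\Bigr).
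\]
A perturbation $\eps=10^{-16}$ thus leaves a residual of about $7\times10^{-9}$.
\end{example}

\begin{example}
Take the coefficients $(A_0,G_0,0)$ of Section~\ref{sec4} with $n=2$, so that $(k_1,k_2)=(2,0)$. For small $s>0$, consider
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\qquad Y=\begin{bmatrix}4s^3&(2-\ii)s^2\\(2+\ii)s^2&2s\end{bmatrix}.
\]
Then $\F(Y)=-5s^4e_1e_1^T+2s^3\Omega$, and the zeros $s(-1\pm\sqrt{-1-\ii})$ of $q_Y$ lie in the left half-plane. As in Step 2 of the proof of Theorem~\ref{thm:smooth}, $Y\in\mathcal Y_{Cs^3}$. By \eqref{flow}, $\R(Y)=\ol Y+O(s^3)$. Hence $\|Y-\R(Y)\|=2s^2+O(s^3)$, which exhibits the exponent $2/3$.
\end{example}

Table~\ref{tab} lists the exponents for small blocks. The critical test problem of \cite[Section 5]{CF} has one simple unimodular eigenvalue. It belongs to the first row, the only critical case in which a backward error $O(\eps)$ is inherited.

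\begin{table}[htbp]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$(k_1,k_2)$&forward error&residual on $\mathcal Z_\eps$&residual on $\mathcal Y_\eps$&after averaging\\
\hline\hline
$(1,0)$&$1/2$&$1$&$1$&$1$\\
$(1,1)$&$1/2$&$1/2$&$1/2$&$1$\\
$(2,0)$&$1/4$&$1/2$&$2/3$&$1$\\
$(2,1)$&$1/4$&$1/2$&$1/2$&$1$\\
$(2,2)$&$1/4$&$1/4$&$1/4$&$1/2$\\
$(3,0)$&$1/6$&$1/3$&$2/5$&$4/5$\\
\hline
\end{tabular}
\caption{Exponents of $\eps$ from Section~\ref{sec3} and Proposition~\ref{prop:avg}. The last column refers to $\mathcal Y_\eps$.}\label{tab}
\end{table}

\section{Concluding remarks}\label{sec6}

Under \eqref{ma}, the inheritance theorem of \cite{CF} extends to approximate solutions near $X_M$ with the exponents of Theorem~\ref{thm:main}, and with no larger ones. The exponents depend only on the sizes of the two largest unimodular Jordan blocks. They are attained by an error in $\widehat H$ alone, so an exact solver for the transformed equation does not remove the loss. By Theorem~\ref{thm:smooth}, a smooth correction cannot remove it in general either.

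These are worst-case statements about normwise perturbations. We do not claim that the rounding errors of a particular implementation attain them. We have also not shown that the exponent in Theorem~\ref{thm:smooth} is best possible.

\end{document}
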